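# Value Traps: How Many Values the Most General Client Needs, with Applications to Bug Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mizzle logic, a certificate of non-linearizability describes an execution of a most general client, whose arguments come from a generator chosen by the user. We ask how many distinct values this generator must offer when the library is data-independent, that is, when it only copies the values it stores. Three values are known to suffice for unbounded queues and stacks with only `push` and `pop`, provided calls can always complete. We show that three are necessary, and that this constant bound does not survive ordinary extensions of the interface.

Consider a queue or stack of capacity at least two that has `peek`, has `length`, or has a finite capacity. For every $n$, we construct a lock-free, data-independent library that is not linearizable, yet is linearizable for every client using fewer than $n$ values. For these interfaces, the number of values needed to expose every bug involving at most $p$ simultaneous calls is $\Theta(p)$, independently of the capacity and of the length of the execution.

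## 1 Introduction

To demonstrate a bug in a concurrent container, one must choose both a schedule and the values to store. The second choice looks harmless. A polymorphic stack that never inspects its elements runs the same way whatever they are, so a few small integers would seem to be enough. But are they?

The question arises in Mizzle, the incorrectness logic of Moine, Westrick, and Tassarotti [10]. A Mizzle user certifies non-linearizability by driving a *most general client*, which draws operations and arguments from a function `gen`. The logic is complete, but the client is fully general only if `gen` is suitably chosen. The running example of [10] pushes the values 1 and 2. A tool that certifies bug reports unattended would benefit from a small generator that is known to lose no bugs.

The best available answer is due to Bouajjani, Emmi, Enea, and Hamza [3]. For unbounded queues and stacks with only `push` and `pop`, whose calls can always complete, three values suffice for any number of threads. Real interfaces are larger. Indeed, one of the two new bugs certified with Mizzle is in a *bounded* queue.

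We make the following contributions, for data-independent queues and stacks of capacity at least two:

- **A lower bound.** With `peek`, with `length`, or with a finite capacity, no finite set of values exposes every bug. At least $\lfloor (p-2)/6\rfloor$ values are needed for bugs with at most $p$ simultaneous calls. This holds even for a two-slot queue with only `push` and `pop`.
- **An upper bound that matches up to a constant factor.** For such bugs, $22p+1$ values always suffice, with any capacity, with `peek`, and with any queries about the size.
- **Optimality of three values.** Two values do not suffice even for the unbounded queue or stack with only `push` and `pop`.

These results have limits. Our libraries are built for the lower bound, and we do not claim that naturally occurring bugs need many values. We do not settle the unbounded container whose only extra operation is `is_empty`, nor capacity one. The proofs are not mechanized. Nothing here contradicts the theorems of [10], which leave the choice of `gen` to the user.

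## 2 Key Ideas

We first present a bug that disappears as soon as two values coincide (§2.1). We then state our bounds (§2.2) and their consequences for certification (§2.3). Formal definitions follow in §3.

### 2.1 A Bug That Needs All Its Values

Take an unbounded stack with `length`, and $n\ge2$ threads. Thread $k$ pushes $x_k$, is told that the length is $n-1$, and pops $x_k$ back. The history $S_n$ orders these events as follows:

1. All pushes are called.
2. For $k=1,\dots,n$ in turn, $\mathit{push}_k$ returns and $\mathit{len}_k$ is called.
3. For $k=1,\dots,n$ in turn, $\mathit{len}_k$ returns and $\mathit{pop}_k$ is called.
4. All pops return.

Every push precedes every pop. For $k\le l$, $\mathit{push}_k$ precedes $\mathit{len}_l$ and $\mathit{len}_k$ precedes $\mathit{pop}_l$. There are no other precedences.

**With distinct values, $S_n$ is not linearizable.** Suppose $x_k$ is pushed last. It is then on top, so $\mathit{pop}_k$ is the first pop. Between these two operations the stack holds $n$ values. But $\mathit{len}_k$ lies between them and answers $n-1$.

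**If $x_i=x_j$ for some $i<j$, it is linearizable.** Perform, in order:

- all pushes except $\mathit{push}_j$;
- the calls $\mathit{len}_k$ for $k<j$;
- $\mathit{push}_j$, then $\mathit{pop}_i$;
- the calls $\mathit{len}_k$ for $k\ge j$;
- the other pops from the top down, with $\mathit{pop}_j$ removing the value of $\mathit{push}_i$.

This order respects all precedences and gives every call its recorded answer.

Equal values therefore matter even though the library cannot see them: they give the *specification* more ways to explain a history. If the $n$ values are drawn independently and uniformly from a set of size $k$, this history remains a violation with probability at most $e^{-n(n-1)/(2k)}$.

### 2.2 Lower and Upper Bounds

One history does not yet give a lower bound, since a library producing it might have other bugs that are easier to expose. In §4.1 we build a library that has no such bugs. In §5 we give the different histories needed for queues, for `peek`, and for small capacities.

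The *width* of a history is the largest number of calls in progress at once. All models below have capacity at least two.

**Theorem 2.1 (Lower bound).** *Consider a queue or stack model that has `peek`, has `length`, or has a finite capacity. For every $n\ge2$ there is a lock-free, data-independent library such that:*

1. *it has a non-linearizable history of width at most $6n+2$;*
2. *each of its histories with fewer than $n$ distinct push arguments is linearizable, whatever its width and length.*

*For the unbounded stack with `length`, the history in (1) can be taken to have width $n$ and exactly $n$ pushes.*

**Theorem 2.2 (Upper bound).** *Consider any queue or stack model of §3. If a data-independent library has a non-linearizable history of width at most $p$, then it has one of width at most $p$ whose values lie in $\{1,\dots,22p+1\}$.*

**Theorem 2.3 (Two values are not enough).** *For the unbounded queue and for the unbounded stack, with only `push` and `pop`, there is a lock-free, data-independent library with a non-linearizable history of width 3, all of whose histories with at most two distinct push arguments are linearizable.*

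### 2.3 Consequences for Certification

Let $\mathit{gen}_k$ choose nondeterministically an operation and, for a push, an argument in $\{1,\dots,k\}$. We use two results of [10]. By soundness, a Mizzle certificate of non-linearizability yields an execution of the most general client with a non-linearizable history. By completeness, such an execution yields a certificate, provided the program and the history contain no memory locations. Theorems 2.1 and 2.2 then give the following.

**Corollary 2.4.** *For each model of Theorem 2.1 and each $k$, some non-linearizable, data-independent library has no Mizzle certificate using $\mathit{gen}_k$. Conversely, every data-independent library with a violation of width at most $p$ has a certificate using $\mathit{gen}_{22p+1}$, provided its code and its events are location-free.*

The lower bound also applies outside Mizzle. Call a set $\mathcal A$ of histories an *observer* if a lock-free, data-independent library is non-linearizable exactly when it has a history in $\mathcal A$.

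**Corollary 2.5.** *No model of Theorem 2.1 has an observer over a finite set of values, even an undecidable one.*

*Proof.* The container that executes each operation in one atomic step is linearizable, and it produces every linearizable history. An observer can therefore contain only non-linearizable histories. If it uses fewer than $n$ values, it misses the library of Theorem 2.1. ∎

## 3 Models and Histories

This section fixes standard notions and is not a contribution.

**Models.** A model is a queue or a stack, initially empty, with a capacity in $\{2,3,\dots,\infty\}$. Its *next* element is the oldest one for a queue and the newest one for a stack. It has two operations:

- `push v` inserts $v$ and answers `true`, unless the container is full, in which case it only answers `false`;
- `pop` removes and returns the next element, or answers `None` if there is none.

A model may also have `peek`, which answers like `pop` but removes nothing. It may have *size queries*, which return a function of the number of elements. Examples are `length`, `is_empty`, and `is_full`.

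**Histories.** A history is a finite sequence of call and return events, matched by tags. A call is *completed* if it has a return, and *pending* otherwise. Its *interval* runs from its call event to its return, or forever if it is pending. One call *precedes* another if its interval lies entirely earlier. A history is *complete* if no call is pending, and has width at most $p$ if no instant lies in more than $p$ intervals.

An *arrangement* chooses distinct points inside the intervals of all completed calls and of some pending calls. Running it executes those calls on the model in the order of their points. It is a *linearization* if every completed call receives its recorded answer [7]. An order of calls comes from a choice of points exactly when it respects precedence. Prefixes of linearizable histories are linearizable.

**Libraries.** The histories of a library are those of the most general client with an unrestricted generator. This client runs any number of calls concurrently, emitting an event before and after each one.

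A *renaming* $\rho$ is any function on values. It acts on the arguments of `push` and on the values returned by `pop` and `peek`, and it preserves linearizability. A history is *fresh* if its pushes have distinct arguments.

Following [12, 3], a library is *data-independent* if its histories are closed under renaming and each is a renaming of one of its fresh histories. A library that only copies its values is data-independent.

## 4 Two General Arguments

We first reduce lower bounds for libraries to the construction of single histories (§4.1). We then prove the upper bound (§4.2).

### 4.1 From Traps to Libraries

**Definition 4.1.** A *trap of order $n$* is a complete fresh history $H$ such that:

- **(T1)** $H$ is not linearizable.
- **(T2)** Every renaming of $H$ into fewer than $n$ values is linearizable.
- **(T3)** The prefix of $H$ before its last call event is linearizable.
- **(T4)** Every value returned by a pop or peek is the argument of a successful push. No value is popped twice, and at most one successfully pushed value is never popped.

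**Theorem 4.2.** *For every trap $H$ of order $n$, there is a lock-free, data-independent library that produces $H$, and all of whose histories with fewer than $n$ distinct push arguments are linearizable.*

The library treats $H$ as a script. If the client leaves the script, the library becomes an ordinary container. Only a client that follows the script up to its last call receives the faulty answers.

*Proof.* Let $H_t$ consist of the first $t$ events of $H$, and let event $T$ be its last call event. By (T3), we can fix a linearization $\lambda_t$ of $H_t$ for each $t<T$.

For $t\le T$, define an *outcome* $O_t$, made of container contents and a table of answers for some calls pending in $H_t$.

- For $t<T$, the contents are those left by $\lambda_t$. The table holds the answers of the pending calls that $\lambda_t$ executes.
- For $t=T$, the contents are the unpopped value of (T4), if there is one, and are otherwise empty. The table gives every pending call its answer in $H$.

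Every stored value mentioned in $O_t$ is the argument of a push called in $H_t$.

*The library.* Each call takes two atomic steps on a shared state, *enter* and *exit*. The library starts in *scripted mode* with $t=0$. In this mode, a step *matches* in either of two cases:

- It is an enter, and event $t+1$ of $H$ is a call of the same operation. The actual call takes on the role of that call of $H$. Its argument, if any, is recorded but not examined.
- It is an exit, and event $t+1$ is the return of the call whose role it holds.

Since $H$ is fresh, the recorded arguments define a renaming $\rho$. A matching step increments $t$, and a matching exit returns its answer in $H$, renamed by $\rho$.

The library switches permanently to *normal mode* as soon as $t$ reaches $T$, or just before a step that does not match. On switching, it installs $\rho(O_t)$. In normal mode, enter does nothing. Exit returns the call's table entry if it has one, and otherwise applies the operation to the contents.

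Values are only copied, so the library is data-independent. It can be implemented with one atomic reference to a freshly allocated state block, each step being a compare-and-set loop. This implementation is lock-free. It produces $H$ when steps are scheduled as in $H$.

*Correctness for few values.* Take an execution with fewer than $n$ distinct push arguments. Let $G$ be the history with a call event at each enter and a return event at each exit. Its intervals lie inside those emitted by the client, so it suffices to linearize $G$.

If the library never switched, then $G=\rho(H_t)$ with $t<T$, which is linearizable. Otherwise, suppose it switched at $t$, so that $G$ begins with $\rho(H_t)$.

If $t<T$, let $\lambda$ be $\lambda_t$, run with renamed values. If $t=T$, let $\lambda$ be a linearization of $\rho(H)$, which exists by (T2). In both cases, $\lambda$ gives its calls the answers that the library gives them. It also leaves exactly the installed contents. For $t=T$, this is because the remaining multiset is determined by the recorded pushes and pops, and has at most one element by (T4).

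All calls of $\lambda$ begin by event $t$. Any of its points after that event can thus be moved, in order, to just after it. Finally, give each other call that exits in $G$ a point at its exit, after all points of $\lambda$. These are exactly the calls applied to the contents in normal mode, in that order. The result linearizes $G$. ∎

### 4.2 Linearly Many Values Suffice

We prove Theorem 2.2 by coloring a graph of values that could be mistaken for one another. The container may hold arbitrarily many values, and one long call may overlap arbitrarily many others, so degrees in this graph are not bounded in terms of $p$. We show instead that every subgraph is sparse.

By data independence, the library has a fresh non-linearizable history of width at most $p$. Let $h$ be its shortest non-linearizable prefix. It suffices to rename $h$ into $22p+1$ values while keeping it non-linearizable.

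The last event of $h$ is the return of some call $o$, since appending a call event preserves linearizability. Fix a linearization $\lambda$ of $h$ without this event.

A *read of $y$* is a completed pop or peek of $h$ that returns $y$. A value $x\ne y$ *competes* for such a read $r$ if some arrangement of $h$ gives all completed calls before $r$ their recorded answers, and gives $r$ the value $x$. Let $\Gamma$ be the graph on the values of $h$ that joins $x$ and $y$ whenever $x$ competes for a read of $y$.

**Lemma 4.3.** *If $\rho$ properly colors $\Gamma$, then $\rho(h)$ is not linearizable.*

*Proof.* Suppose it has a linearization, and run the same arrangement with the original values. The sizes are the same throughout, so pushes, size queries, and calls answering `None` receive their recorded answers. As $h$ is not linearizable, some read does not. The first such read, say of $y$, receives a value $x\ne y$ with $\rho(x)=\rho(y)$. But $x$ competes for this read, a contradiction. ∎

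**Lemma 4.4.** *Every set $X$ of $m\ge2$ values spans at most $11pm$ edges of $\Gamma$.*

*Proof.* We group the reads of values in $X$, then count the competitors of each group.

*Groups.* An *$X$-update* is a step of $\lambda$ that inserts or removes a value of $X$. Put two reads of values in $X$, other than $o$, in the same group if equally many $X$-updates come before them in $\lambda$. This number lies between $1$ and $2m-1$, since the value being read has been inserted and not yet removed.

All reads in a group see the same subsequence of $X$-values in the container. Each returns the next element of that subsequence, so they return the same value. If $o$ reads a value of $X$, add the group $\{o\}$. There are at most $2m$ groups. It suffices to count pairs $(g,x)$ such that $x\in X$ competes for a read in group $g$.

*Spans.* The *span* of a group runs from its first call event to its last return. An instant lies in at most $p+1$ spans. Indeed, at most $p$ groups have a read whose interval contains it. Any other group whose span contains it has one read entirely before it and one entirely after. Two such groups would interleave in $\lambda$, which is impossible.

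*Near competitors.* The *main calls* of a value are its push and the completed pops returning it. Apart from $o$, at most one completed pop returns each value, because $\lambda$ is a linearization. Thus $X$ has at most $2m+1$ main calls.

Call a pair $(g,x)$ *near* if a main call of $x$ meets the span of $g$, and *far* otherwise. When two intervals meet, one contains the start of the other. The start of a span lies in at most $p$ calls, and the start of a call lies in at most $p+1$ spans. So the number of near pairs is at most
$$2mp+(2m+1)(p+1).$$

*Far competitors.* Fix $g$, and let $R$ be the set of values $x$ for which $(g,x)$ is far. We show that $|R|\le2p$.

For $x\in R$, choose an arrangement witnessing that $x$ competes for a read in $g$, and let $\mu_x$ be its run up to, but excluding, that read. This run includes every call that returns before the span of $g$, and no call that begins after it. It gives completed calls their recorded answers, and ends with $x$ as the next element.

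In particular, $\mu_x$ includes the push of $x$ and no completed pop of $x$. As the pair is far, that push returns `true` before the span, and every completed pop of $x$ begins after the span.

This holds for every member of $R$. Hence each run $\mu_x$ inserts all of $R$, and only pending pops can remove members of $R$ during it. There are at most $p$ pending calls, so at most $p$ members of $R$ are absent after $\mu_x$.

- For a stack, choose the $x\in R$ whose push returns first, at time $t$. At most $p$ members of $R$ have a push containing $t$. All others are inserted after $x$. Since $x$ is on top after $\mu_x$, they are absent.
- For a queue, choose the $x\in R$ whose push is called last, at time $t$. At most $p$ members have a push containing $t$. All others are inserted before $x$. Since $x$ is in front after $\mu_x$, they are absent.

Thus $|R|\le2p$, and there are at most $4mp$ far pairs. In total, using $m\ge2$ and $p\ge1$, the number of pairs is at most
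$$6mp+(2m+1)(p+1)\le 6mp+\tfrac{5m}{2}\cdot2p=11mp.\qquad∎$$

By Lemma 4.4, every nonempty induced subgraph of $\Gamma$ has a vertex of degree at most $22p$. Removing such vertices one at a time and coloring them in reverse order uses at most $22p+1$ colors. Lemma 4.3 and closure under renaming complete the proof of Theorem 2.2.

## 5 Case Studies

We now construct traps for the basic interface (§5.1), for `peek` (§5.2), and for a finite capacity or `length` (§5.3). We then assemble the lower bound (§5.4).

### 5.1 Push and Pop

Let the container be unbounded. Call `push z` and a pop $d$. While both are in progress, run four calls sequentially: `push x`, `push y`, a pop $d_1$, and a pop $d_2$. Let $d_1,d_2$ return their values in the wrong order, namely $y,x$ for a queue and $x,y$ for a stack. Finally, `push z` returns and $d$ returns $z$.

This history has width 3 and satisfies (T4). It satisfies (T1), because the four sequential calls violate the order of the container. For (T3), the prefix before $d_2$ is linearized by `push x`, `push y`, $d$, $d_1$, since $d$ is still pending.

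For (T2), a renaming into two values identifies some pair. The following orders are linearizations.

| Pair | Queue | Stack |
|---|---|---|
| $x=y$ | push $z$, $d$, push $x$, push $y$, $d_1$, $d_2$ | push $z$, $d$, push $x$, push $y$, $d_1$, $d_2$ |
| $z=x$ | push $x$, $d$, push $y$, push $z$, $d_1$, $d_2$ | push $x$, push $y$, push $z$, $d_1$, $d_2$, $d$ |
| $z=y$ | push $z$, push $x$, push $y$, $d_1$, $d_2$, $d$ | push $x$, push $y$, $d$, $d_1$, push $z$, $d_2$ |

This is a trap of order 3, and Theorem 2.3 follows from Theorem 4.2.

### 5.2 Peek

A peek forces the push of its value to take effect, unless an equal value can answer it instead. We use $n$ peeks to keep an unbounded container nonempty throughout a pop $e$ that answers `None`.

The history $P_n$ has values $x_1,\dots,x_n,w_1,\dots,w_n$. It begins by calling the pushes of all these values and $n$ peeks $q_1,\dots,q_n$. Then, for $k=1,\dots,n$ in turn:

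1. $q_k$ returns $x_k$;
2. the pop of $w_{k-1}$ is called, or $e$ is called if $k=1$;
3. the push of $w_k$ returns;
4. the pop of $x_k$ is called.

Here "the pop of $v$" is a pop that will return $v$. Finally, all remaining calls return. Only $w_n$ is never popped, so (T4) holds. The width is $3n$, because each later call event immediately follows a return.

**Lemma 5.1.** *For an unbounded queue or stack with `peek`, and $n\ge2$, the history $P_n$ is a trap of order $n$.*

*Proof.* **(T1)** In any linearization, $x_k$ is present from the return of $q_k$ until its pop is called. Likewise, $w_k$ is present from the return of its push until its pop is called, or forever if $k=n$. In the order $x_1,w_1,x_2,\dots,w_n$, consecutive periods overlap. Together they cover the interval of $e$, which therefore cannot answer `None`.

**(T3)** The call $e$ is pending at the last call event, so it suffices to linearize $P_n$ without $e$. Below, "at the end" means just after the last call event.

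- *Stack.* Push $w_n$ first. Just before $q_k$ returns, push $x_k$ and perform $q_k$. For $k<n$, push $w_k$ just before its push returns. At the end, pop everything except $w_n$, from the top down.
- *Queue.* Push $x_1$ and perform $q_1$. Just before the push of $w_k$ returns, push $x_{k+1}$ (if $k<n$) and then $w_k$. Just before $q_{k+1}$ returns, pop $x_k$ and then $w_{k-1}$ (if $k>1$). This leaves $x_{k+1}$ in front, so perform $q_{k+1}$. At the end, pop $x_n$ and $w_{n-1}$.

**(T2)** A renaming into fewer than $n$ values identifies some $x_i$ and $x_j$ with $i<j$. Modify the linearization above as follows.

Perform $q_j$ immediately after $q_i$. Hold back the push of $x_j$, and for a stack also that of $w_n$, until just after the pop of $w_{j-1}$ is called. At that moment, the container holds only values of index less than $j$, and all their pops have been called.

Perform those pops in the container's order, then $e$, then the held-back pushes, with $w_n$ first for a stack. Resume the original linearization, skipping calls already performed. Each later peek $q_k$ still finds $x_k$ as the next element, so this linearizes the renamed history. ∎

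### 5.3 Capacity and Length

The example of §2.1 stores $n$ values at once. The next trap works with only two slots, and for queues as well as stacks.

Let $c$ be the capacity if it is finite, and let $c=2$ otherwise. A *probe* is a push answering `false` in the first case, and a `length` call answering 2 in the second. A probe receives its recorded answer exactly when the container holds $c$ elements, and then changes nothing.

We use two sequential fragments:

- $\mathsf{none}$ is one completed pop answering `None`.
- $\mathsf{pad}(r)$ is $r$ successful pushes of fresh values, followed by $r$ pops returning them in the container's order. The fragment $\mathsf{pad}(0)$ has no events.

There are also $3n$ *floating* values, divided into *levels* $X_1,\dots,X_n$ of three values each. Each has a successful push and a pop that returns it. The fragment $\mathsf{start}$ calls all their pops, and $\mathsf{finish}$ returns from all their pushes. The fragment $\mathsf{open}_k$ calls the three pushes of level $k$, and $\mathsf{close}_k$ returns from its three pops.

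With probes $a_1,\dots,a_{n+1},b_1,\dots,b_n$, and for $1\le k\le n$, define

$$
\begin{aligned}
A_k&=\mathsf{call}\,a_k\cdot\mathsf{pad}(c-1)\cdot\mathsf{open}_k\cdot\mathsf{pad}(c-2)\cdot\mathsf{ret}\,a_k\cdot\mathsf{none},\\
A_{n+1}&=\mathsf{call}\,a_{n+1}\cdot\mathsf{pad}(c-1)\cdot\mathsf{ret}\,a_{n+1},\\
B_k&=\mathsf{none}\cdot\mathsf{call}\,b_k\cdot\mathsf{pad}(c-1)\cdot\mathsf{ret}\,b_k\cdot\mathsf{close}_k,\\
C_n&=\mathsf{start}\cdot A_1\cdots A_{n+1}\cdot B_n\cdots B_1\cdot\mathsf{finish}.
\end{aligned}
$$

Besides the $6n$ floating calls, at most two calls are in progress at once. So $C_n$ has width at most $6n+2$. It satisfies (T4).

Probe $a_k$ can be satisfied early with one floating value, or late with two. Satisfying it early would save a value, but no value is available in time. Any coincidence between two levels makes one available.

**Lemma 5.2.** *For a queue or stack with a finite capacity or with `length`, and $n\ge2$, the history $C_n$ is a trap of order $n$.*

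*Proof.* **(T1)** Suppose $C_n$ has a linearization. The *load* of a probe is the set of floating values present at its point. Any two probes are separated by a $\mathsf{none}$, and each value is inserted once, so loads are pairwise disjoint. Padding values are present only during their own pad, so every load is nonempty.

A value of level $j$ can be present only from $\mathsf{open}_j$ to $\mathsf{close}_j$. Hence, for $k\le n$, the loads of $a_k$ and $b_k$ lie in $X_1\cup\dots\cup X_k$.

Call $a_k$ *early* if its point comes before $\mathsf{open}_k$, and count $a_{n+1}$ as early. If $a_k$ is early, its load lies in $X_1\cup\dots\cup X_{k-1}$. Otherwise, at most $c-2$ padding values are present, and its load has at least two values.

Let $k$ be least such that $a_k$ is early. The set $X_1\cup\dots\cup X_{k-1}$ contains the loads of $a_1,\dots,a_{k-1}$, of $b_1,\dots,b_{k-1}$, and of $a_k$. It therefore has at least
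$$2(k-1)+(k-1)+1$$
values. But it has only $3(k-1)$.

*Building linearizations.* In a renaming of $C_n$, a *carrier* is a floating push paired with a floating pop of the same renamed value. Suppose the push has level $s$ and the pop has level $t$. Both calls are in progress throughout:

- the first pad of $A_k$, if $s<k$;
- the second pad of $A_k$, if $s\le k$;
- the pad of $B_k$, if $t\le k$.

Given $c-r$ carriers in progress throughout a $\mathsf{pad}(r)$, we can satisfy the surrounding probe. Perform the $r$ padding pushes, then the carriers' pushes, then the probe. Next remove all $c$ values in the container's order. This respects the order of the padding calls, never exceeds size $c$, and leads from empty to empty. If $r=0$, it all happens in the gap where the pad stands.

Unused pads run by themselves, and each $\mathsf{none}$ finds the container empty. It thus suffices to pair all floating calls into carriers, and to divide the carriers among the probes as just described.

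**(T3)** The probe $b_1$ is pending at the last call event, so we may omit it. Pair each push with its own pop. From each level $k$, assign two carriers to the second pad of $A_k$. Assign the third to $B_k$ if $k>1$, and to $A_{n+1}$ if $k=1$.

**(T2)** A renaming into fewer than $n$ values identifies some $u\in X_i$ and $v\in X_j$ with $i<j$. Exchange the pops of $u$ and $v$, and pair every other push with its own pop. Assign the carriers as follows.

| Carriers | Assigned to |
|---|---|
| push of $u$ with pop of $v$ | the first pad of $A_j$ |
| push of $v$ with pop of $u$ | $B_i$ |
| the other two of level $i$ | the second pad of $A_i$ |
| the other two of level $j$ | one to $B_j$, one to $A_{n+1}$ |
| the three of any other level $k$ | two to the second pad of $A_k$, one to $B_k$ |

Each carrier is used once, in a pad throughout which it is in progress, and every probe is satisfied. ∎

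### 5.4 Proof of the Lower Bound

If the model has a finite capacity or has `length`, apply Theorem 4.2 to $C_n$. Otherwise it is unbounded and has `peek`, and we apply it to $P_n$.

For the last sentence of Theorem 2.1, use $S_n$ from §2.1. We proved (T1) and (T2) there, and (T4) is immediate. For (T3), take the order given there with $i=1$ and $j=n$, and stop after $\mathit{len}_n$. This linearizes the prefix before the last call even with distinct values, because $\mathit{pop}_1$ is pending and has no recorded answer. ∎

## 6 Related Work

**Few values for data-independent programs.** Reducing correctness to a small value domain is an old idea, as in the zero-one principle for sorting networks [8]. Wolper [12] introduced data independence for reactive programs, and Voigtländer [11] used parametricity to prove a three-value principle for prefix computations. Abdulla et al. [2] applied data independence to linearizability, through observers that track a fixed number of values. Henzinger, Sezgin, and Vafeiadis [6] characterized queue violations by four patterns.

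The closest result is that of Bouajjani et al. [3, Theorem 1 and §5]. They treat unbounded queues and stacks with push and pop, and data-independent implementations whose pending calls can always complete. They construct a finite automaton over the values $\{1,2,3\}$ that accepts some execution of such an implementation exactly when it is not linearizable. Theorem 2.3 shows that their three values cannot be reduced to two. Corollary 2.5 shows that no fixed number of values extends their result to `peek`, `length`, or a finite capacity of at least two, however powerful the automaton.

**Checking one history.** Abdulla et al. [1] and Lee and Mathur [9] give efficient monitors for histories with distinct values. Lemma 3.1 of [1] constructs non-linearizable stack histories with $n$ values that become linearizable when any value is *deleted*. That is different from *identifying* values: those histories use only push and pop, for which three values suffice. We know of no earlier unbounded lower bound on the number of values a client of a queue or stack must use.

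**Coloring.** Bounding the chromatic number by the density of subgraphs is standard. Charging each intersection to the start of an interval is also standard for graphs of multiple intervals [5]. The additional steps in Lemma 4.4 are the grouping of arbitrarily many peeks and the bound on competitors whose calls are far away in time.

**Most general clients.** We take the client, with its explicit generator, from Mizzle [10]. Dongol and Derrick [4] survey the verification methods in which such clients are used.

## 7 Discussion and Future Work

For data-independent queues and stacks of capacity at least two with `peek`, `length`, or a finite capacity, the number of values needed to expose every bug grows linearly with the number of simultaneous calls.

**Choosing a generator.** A certification tool that bounds concurrency by $p$ can fix $O(p)$ values in advance, for executions of any length. A tool with unbounded concurrency must allow unboundedly many. Mizzle's client already gives each call a unique tag, and by data independence, using that tag as the pushed value loses no bugs.

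**Remaining cases.** Our constants are not optimized, and the exact number of values for a given $p$ is open. Among interfaces built from `peek`, `length`, `is_full`, and `is_empty` with capacity at least two, one growth rate is also undetermined: that of the unbounded container whose only informative query is `is_empty`. The trap of §5.1 applies there, so for $p\ge3$ the answer lies between 3 and $22p+1$. We do not know whether a constant suffices.
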